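\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\Ex{\mathbf{E}}
\def\EE{\mathbb{E}}
\def\FF{\mathfrak{F}}
\def\I{{\rm I}}

\begin{document}
\title{A Short Proof of the Asymptotic Efficiency\\ of an Adaptive Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian AR process with unknown noise level is observed in white noise.
Kutoyants showed that the Kalman filter driven by the One-step MLE-process
attains the local asymptotic minimax bound. A short proof of this result is
given. The error of the adaptive filter is written, to first order, as the
normalized score times the derivative of the filter. The lower bound then
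follows from one integration by parts. Local asymptotic normality, tail
estimates of the likelihood ratio and the limit theory of Bayesian estimators
are not used. A steady-state start is not required, and the limit risk is
obtained in closed form.
\end{abstract}

\section{Introduction}

Let the observations $X^T=(X_0,\ldots,X_T)$ and the hidden process $Y_t$ satisfy
\begin{align}
\label{model}
X_t=f\,Y_{t-1}+\sigma\,w_t,\qquad Y_t=a\,Y_{t-1}+\vartheta\,v_t,\qquad t\ge1,
\end{align}
with independent ${\cal N}(0,1)$ noises $w_t,v_t$. The constants $|a|<1$,
$f\ne0$ and $\sigma>0$ are known, and $\vartheta\in\Theta=(\alpha,\beta)$ is
unknown, $0<\alpha<\beta<\infty$. The pair $(X_0,Y_0)$ is independent of the
noises and $X_0\sim{\cal N}(0,d_x^2)$. Given $X_0$, the variable $Y_0$ is
${\cal N}(c(\vartheta)X_0,\gamma_0(\vartheta))$, where $c$ and $\gamma_0\ge0$
are continuously differentiable on $[\alpha,\beta]$. This covers any fixed
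centered Gaussian initial law, as well as a start at the fixed point of the
Riccati equation.

The quantity to be estimated is
$m(\vartheta,t)=\Ex_\vartheta(Y_t|\FF_t)$, where $\FF_t=\sigma(X^t)$. Put
\begin{align*}
P_t=\sigma^2+f^2\Ex_\vartheta\bigl(Y_{t-1}-m(\vartheta,t-1)\bigr)^2,\qquad
A_t=\frac{a\sigma^2}{P_t},\qquad \kappa=f^2\vartheta^2+\sigma^2(1+a^2).
\end{align*}
In this notation the Kalman equations \cite{Kal60},
\cite[Theorems 13.4, 13.5]{LS01} read
\begin{align}
\label{kalman}
m(\vartheta,t)=A_t\,m(\vartheta,t-1)+\frac{a-A_t}{f}\,X_t,\qquad
P_{t+1}=\kappa-\frac{a^2\sigma^4}{P_t},
\end{align}
and the innovation $\zeta_t=P_t^{-1/2}\bigl(X_t-fm(\vartheta,t-1)\bigr)$ is
${\cal N}(0,1)$ and independent of $\FF_{t-1}$. The steady-state coefficients
\begin{align*}
P(\vartheta)=\frac{\kappa+\sqrt{\kappa^2-4a^2\sigma^4}}{2},\qquad
A(\vartheta)=\frac{a\sigma^2}{P(\vartheta)}
\end{align*}
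are smooth on the whole real line, because
$\kappa\ge\sigma^2(1+a^2)>2|a|\sigma^2$. We have
$P=\kappa-a^2\sigma^4/P$. Also $P\ge\sigma^2$ and $P_t\ge\sigma^2$, so that
$|A|\le|a|$ and $|A_t|\le|a|$. The steady-state filter and its prediction error
are
\begin{align}
\label{steady}
m_t(\vartheta)=A\,m_{t-1}(\vartheta)+\frac{a-A}{f}\,X_t,\quad m_0(\vartheta)=0,
\qquad e_t(\vartheta)=X_t-fm_{t-1}(\vartheta).
\end{align}

Kutoyants \cite{Kut23} estimates $\vartheta$ by the method of moments on a short
learning interval and improves this estimator by Le Cam's one-step correction
with a running upper limit. Substitution of the result in \eqref{steady} gives
the adaptive filter $m^\star_{t,T}$. The main result of that work (Theorems
3--5) describes the error of this filter, finds the limit of
$t\,\Ex_\vartheta(m^\star_{t,T}-m(\vartheta,t))^2$, and states that no estimator
has a smaller local asymptotic minimax risk. It is reproved below as Theorems
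\ref{T1} and \ref{T2}.

The lower bound in \cite{Kut23} rests on a separate study of the likelihood
ratio. Local asymptotic normality, an estimate of the Hellinger increments and a
tail estimate are verified. The theorems of Ibragimov and Khasminskii
\cite{IH81} then give an expansion of the Bayesian estimator and the convergence
of its moments. The same approach is taken for continuous time models in
\cite{Kut23a} and \cite{Kut25}. Here this whole part is removed, and the
argument goes as follows.

{\it
\begin{enumerate}
\item Bound the sums that occur by one lemma on Gaussian quadratic forms.
\item Show that the error of $m^\star_{t,T}$ is, to first order,
$\dot m_t\Delta_t/(t\,\I)$, where $\dot m_t=\partial m_t/\partial\vartheta$,
$\Delta_t$ is the score and $\I$ is the Fisher information.
\item Integrate by parts in $\vartheta$ to see that this product has a
negligible posterior mean.
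\end{enumerate}
}

By the last step the adaptive filter is itself asymptotically Bayesian, so its
risk is also the lower bound. No central limit theorem or mixing inequality is
needed. Besides the Kalman equations, the only result quoted is a moment
inequality for sums of independent variables.

The algorithm, the recursion for its error and the computation of the risk by
orthogonality are due to Kutoyants \cite{Kut23}. The integration by parts is the
one behind the van Trees inequality \cite{VT68}. Weighted forms of that
inequality were given by Bobrovsky, Mayer-Wolf and Zakai \cite{BMZ87}, and
bounds based on functions with zero posterior mean by Weinstein and Weiss
\cite{WW88}. Gill and Levit \cite{GL95} used it in place of the H\'ajek--Le Cam
theory; see also \cite{GS24}. Efficiency of plug-in predictors is studied in
\cite{BO12} and \cite{On13}. What is added here is the observation that the
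error of the adaptive filter already has the form to which this integration by
parts applies. The properties of the MLE and of the Bayesian estimator of
$\vartheta$ \cite[Theorem 2]{Kut23} are neither used nor reproved.

Sections 2--4 treat the preliminary estimator, the score and the One-step
MLE-process. The error of the filter is found in Section 5 and the lower bound
is proved in Section 6.

\section{Method of moments estimator}

Throughout, $\vartheta\in[\alpha,\beta]$ is the true value, and a function
written without its argument is evaluated at $\vartheta$. A dot denotes the
derivative in the parameter for fixed observations, and $\|\cdot\|_p$ is the
norm of $L^p(\mathbf P_\vartheta)$. We write $\xi=O(\varphi)$ if
$\|\xi\|_p\le C_p\,\varphi$ for every $p\ge2$, where $C_p$ does not depend on
$\vartheta$, on $T$ or on the time indices. By H\"older's inequality,
$O(\varphi)\,O(\psi)=O(\varphi\psi)$. A number $\rho\in(|a|,1)$ is fixed.

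\begin{lemma}
\label{L1}
Let $U_s$ and $V_s$ be two sequences of the form
$\sum_{k=0}^{s}c_{s,k}X_{s-k}$ with nonrandom coefficients
$|c_{s,k}|\le C\rho^k$. Then
\begin{align*}
\sum_{s=r+1}^{r+n}\bigl(U_sV_s-\Ex_\vartheta U_sV_s\bigr)=O(\sqrt n).
\end{align*}
\end{lemma}
\begin{proof}
Let $z=(z_s)$ be a finite real sequence with Euclidean norm $|z|$. For $s\ge1$,
\begin{align*}
X_s=\sigma w_s+fa^{s-1}Y_0+f\vartheta\sum_{k=1}^{s-1}a^{k-1}v_{s-k}.
\end{align*}
The triangle inequality in the lag $k$ gives
$\|\sum z_sX_s\|_2\le C|z|$; in particular $X_s=O(1)$. Applied once more, it
gives $\|\sum z_sU_s\|_2\le C|z|$. Thus the covariance matrix of the centered
Gaussian vector $(U_{r+1},\ldots,U_{r+n})$ has bounded eigenvalues $\lambda_i$.
After a rotation, $\sum(U_s^2-\Ex_\vartheta U_s^2)$ has the law of
$\sum_{i=1}^n\lambda_i(Z_i^2-1)$ with independent standard normal $Z_i$. This
sum is $O(\sqrt n)$ by the Marcinkiewicz--Zygmund inequality \cite{MZ37}: for
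independent centered $\xi_i$ and $p\ge2$,
$\|\sum\xi_i\|_p^2\le C_p\sum\|\xi_i\|_p^2$. Finally,
$4UV=(U+V)^2-(U-V)^2$.
\end{proof}

Fix $\delta\in(\frac12,1)$ and put $\tau=[T^\delta]$. The preliminary estimator
$\bar\vartheta_\tau$ is the square root of the point of $[\alpha^2,\beta^2]$
nearest to
\begin{align}
\label{mme}
\frac{1+a}{2f^2}\Bigl(\frac1\tau\sum_{s=1}^{\tau}(X_s-X_{s-1})^2-2\sigma^2\Bigr),
\end{align}
as in \cite[Sections 2.1, 2.2]{Kut23}. Since
$\Ex_\vartheta Y_s^2=\vartheta^2/(1-a^2)+O(\rho^s)$, for $s\ge2$ we have
\begin{align*}
\Ex_\vartheta(X_s-X_{s-1})^2-2\sigma^2
=f^2\bigl[(1-a)^2\Ex_\vartheta Y_{s-2}^2+\vartheta^2\bigr]
=\frac{2f^2\vartheta^2}{1+a}+O(\rho^s).
\end{align*}
By Lemma \ref{L1} the statistic \eqref{mme} equals
$\vartheta^2+O(\tau^{-1/2})$. The projection on $[\alpha^2,\beta^2]$ and the
square root on this interval are Lipschitz maps, hence
\begin{align}
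\label{prelim}
\bar\vartheta_\tau-\vartheta=O(\tau^{-1/2}).
\end{align}

\section{Fisher information}

All recursions below are estimated by the following lemma.

\begin{lemma}
\label{L2}
Let $\varphi_n=\rho^n$, or $\varphi_n=(n+1)^{-q}$ with $q\ge0$. If $u_0=O(1)$
and $|u_n|\le|a|\,|u_{n-1}|+O(\varphi_n)$ for $n\ge1$, then $u_n=O(\varphi_n)$.
\end{lemma}
\begin{proof}
Iteration gives $\|u_n\|_p\le C_p\sum_{k=0}^n|a|^k\varphi_{n-k}$, and
$\varphi_{n-k}/\varphi_n$ is at most $\rho^{-k}$ or $(k+1)^q$ respectively.
\end{proof}

If a filter $m'_s=A'_sm'_{s-1}+f^{-1}(a-A'_s)X_s$ has arbitrary, possibly
random, coefficients $A'_s$, then subtraction of \eqref{steady} yields
\begin{align}
\label{compare}
m'_s-m_s=A'_s\,(m'_{s-1}-m_{s-1})-f^{-1}(A'_s-A)\,e_s.
\end{align}
Further, $m_s=f^{-1}\sum_{k=0}^{s-1}(a-A)A^kX_{s-k}$. The coefficient of
$X_{s-k}$ and its first three derivatives are bounded by $C\rho^k$ on
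$[\alpha,\beta]$. Hence Lemma \ref{L1} applies to $e_s$, $\dot m_{s-1}$ and
$\ddot m_{s-1}$, and
\begin{align}
\label{sup}
\sup_{\alpha\le\theta\le\beta}\bigl|\partial_\theta^jm_s(\theta)\bigr|
\le C\sum_{k=0}^{s-1}\rho^k|X_{s-k}|=O(1),\qquad 0\le j\le3.
\end{align}

\begin{lemma}
\label{L3}
The differences $P_s-P$ and $D_s=m(\vartheta,s)-m_s$ and their first
derivatives are $O(\rho^s)$.
\end{lemma}
\begin{proof}
The Riccati equation in \eqref{kalman} and its derivative give
\begin{align*}
P_{s+1}-P=AA_s(P_s-P),\qquad
\dot P_{s+1}-\dot P=A_s^2(\dot P_s-\dot P)+(A_s^2-A^2)\dot P.
\end{align*}
We apply Lemma \ref{L2} to these equations in turn. It shows that $P_s-P$ and
$A_s-A$, and then their derivatives, are $O(\rho^s)$. Now \eqref{compare} with
$A'_s=A_s$ gives $D_s=A_sD_{s-1}+O(\rho^s)$, so $D_s=O(\rho^s)$. The derivative
of the same identity gives $\dot D_s=A_s\dot D_{s-1}+O(\rho^s)$, so
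$\dot D_s=O(\rho^s)$.
\end{proof}

Put $B=-f^{-1}\dot A\sqrt P$. Lemma \ref{L3} gives the first relation below. The
second follows from it by Lemma \ref{L2}, because
$\dot m_s=A\dot m_{s-1}-f^{-1}\dot Ae_s$:
\begin{align}
\label{innov}
e_s=\sqrt P\,\zeta_s+O(\rho^s),\qquad
\dot m_s=B\sum_{k=0}^{s-1}A^k\zeta_{s-k}+O(\rho^s).
\end{align}

The exact likelihood is
$L(\vartheta,X^t)=\prod_{s=1}^t(2\pi P_s)^{-1/2}e^{-\zeta_s^2/2}$, and
$\Delta_t=\dot L/L$ is the score. Define the steady-state score increment and
the Fisher information by
\begin{align}
\label{info}
\ell_s=\frac{f\dot m_{s-1}e_s}{P}+\frac{\dot P\,(e_s^2-P)}{2P^2},\qquad
\I=\frac{\dot A^2}{1-A^2}+\frac{\dot P^2}{2P^2}
=\frac{\dot P^2}{2P^2}\,\frac{1+A^2}{1-A^2},
\end{align}
where we used $\dot A=-A\dot P/P$. Since $(1-A^2)\dot P=2f^2\vartheta$, the
smooth function $\I$ is positive on $[\alpha,\beta]$.

\begin{proposition}
\label{P1}
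We have $\Ex_\vartheta\Delta_t^2=t\,\I+O(1)$ and, for $0\le r<t$,
\begin{align}
\label{sums}
\Delta_t-\Delta_r=\sum_{s=r+1}^t\ell_s+O(1)=O(\sqrt{t-r}),\qquad
\sum_{s=r+1}^t(\dot\ell_s+\I)=O(\sqrt{t-r}).
\end{align}
\end{proposition}
\begin{proof}
By \eqref{innov},
\begin{align}
\label{mean}
\frac{f^2\Ex_\vartheta\dot m_{s-1}^2}{P}+\frac{\dot P^2}{2P^2}=\I+O(\rho^s).
\end{align}
The increments
\begin{align*}
\Delta_s-\Delta_{s-1}=\frac{f\dot m(\vartheta,s-1)}{\sqrt{P_s}}\,\zeta_s
+\frac{\dot P_s}{2P_s}\,(\zeta_s^2-1)
\end{align*}
are martingale differences. By Lemma \ref{L3} they equal $\ell_s+O(\rho^s)$, and
their variances differ from the left side of \eqref{mean} by $O(\rho^s)$. This
proves the formula for $\Ex_\vartheta\Delta_t^2$ and the first equality in
\eqref{sums}, and it shows that $\Ex_\vartheta\ell_s=O(\rho^s)$. Next,
\begin{align*}
\dot\ell_s=-\frac{f^2\dot m_{s-1}^2}{P}-\frac{\dot P^2}{2P^2}
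+e_s\Bigl(\frac{f\ddot m_{s-1}}{P}-\frac{2f\dot P\dot m_{s-1}}{P^2}\Bigr)
+(e_s^2-P)\,\partial_\vartheta\frac{\dot P}{2P^2}.
\end{align*}
The last two terms have mean $O(\rho^s)$ by \eqref{innov}, so
$\Ex_\vartheta\dot\ell_s=-\I+O(\rho^s)$ by \eqref{mean}. Up to additive
constants, $\ell_s$ and $\dot\ell_s$ are linear combinations of products of two
of the variables $e_s,\dot m_{s-1},\ddot m_{s-1}$. Lemma \ref{L1} therefore
gives both bounds in \eqref{sums}.
\end{proof}

\section{One-step MLE-process}

The One-step MLE-process of \cite{Kut23} is
\begin{align*}
\vartheta^\star_{t,T}=\bar\vartheta_\tau
+\frac{1}{(t-\tau)\,\I(\bar\vartheta_\tau)}
\sum_{s=\tau+1}^t\ell_s(\bar\vartheta_\tau),\qquad \tau<t\le T,
\end{align*}
with $\vartheta^\star_{\tau,T}=\bar\vartheta_\tau$. It is not truncated and may
leave $\Theta$. Denote
\begin{align*}
h_t=\vartheta^\star_{t,T}-\vartheta,\qquad \eta_{t,T}=\sqrt t\,h_t.
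\end{align*}
From now on $o(1)$ is a variable whose $L^p$-norms all tend to zero as
$T\to\infty$, uniformly in $\vartheta\in[\alpha,\beta]$ and
$\varepsilon T\le t\le T$, for each fixed $\varepsilon\in(0,1)$.

\begin{proposition}
\label{P2}
We have $h_t=O\bigl((t-\tau+1)^{-1/2}\bigr)$ for $\tau\le t\le T$, and
\begin{align*}
\eta_{t,T}=\frac{\Delta_t}{\I\sqrt t}+o(1).
\end{align*}
\end{proposition}
\begin{proof}
As $h_\tau$ is bounded, we may take $n=t-\tau\ge1$. Then
$\vartheta^\star_{t,T}=G(\bar\vartheta_\tau)$, where
$G(\theta)=\theta+(n\I(\theta))^{-1}\sum_{s=\tau+1}^t\ell_s(\theta)$. By
\eqref{sums},
\begin{align*}
G(\vartheta)=\vartheta+\frac{\Delta_t-\Delta_\tau+O(1)}{n\,\I},\qquad
\dot G(\vartheta)=\frac{\sum(\dot\ell_s+\I)}{n\,\I}
-\frac{\dot\I\sum\ell_s}{n\,\I^2}=O(n^{-1/2}),
\end{align*}
and $\sup_{[\alpha,\beta]}|\ddot G|=O(1)$ by \eqref{sup}. Taylor's formula,
\eqref{prelim} and the inequality $(n\tau)^{-1/2}\le n^{-1}+\tau^{-1}$ give
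\begin{align}
\label{onestep}
h_t=\frac{\Delta_t-\Delta_\tau}{n\,\I}+O\Bigl(\frac1n+\frac1\tau\Bigr).
\end{align}
Both assertions follow, because $\Delta_t-\Delta_\tau=O(\sqrt n)$,
$\Delta_\tau=O(\sqrt\tau)$, $\sqrt T/\tau\to0$ and $\tau/T\to0$.
\end{proof}

\begin{remark}
For on-line computation, the recursions for $m_s(\bar\vartheta_\tau)$ and
$\dot m_s(\bar\vartheta_\tau)$ may be started at $s=\tau$ from any
$\FF_\tau$-measurable statistics that are $O(1)$. By Lemma \ref{L2} this changes
$\ell_s(\bar\vartheta_\tau)$ by $O(\rho^{s-\tau})$, and so it changes $h_t$ by
$O(1/n)$. Hence \eqref{onestep} and everything below remain valid.
\end{remark}

\section{Adaptive filter}

Take any $\FF_\tau$-measurable statistic $m^\star_{\tau,T}=O(1)$, for example
zero, and set
\begin{align*}
m^\star_{t,T}=A(\vartheta^\star_{t-1,T})\,m^\star_{t-1,T}
+\frac{a-A(\vartheta^\star_{t-1,T})}{f}\,X_t,\qquad \tau<t\le T.
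\end{align*}
Relations \eqref{rep1} and \eqref{risk} below contain Theorem 3 of \cite{Kut23},
where $B$, $\I$ and $S$ are denoted by $\dot B^*$, $\I_b$ and $S_b^\star$.
Relation \eqref{rep2} will give the lower bound.

\begin{theorem}
\label{T1}
Let $\varepsilon\in(0,1)$ and $T\to\infty$. Uniformly in
$\vartheta\in[\alpha,\beta]$ and $\varepsilon T\le t\le T$,
\begin{align}
\label{rep1}
\sqrt t\,\bigl(m^\star_{t,T}-m(\vartheta,t)\bigr)
&=B\sum_{k=0}^{t-\tau-1}A^k\,\eta_{t-k-1,T}\,\zeta_{t-k}+o(1)\\
\label{rep2}
&=\frac{\dot m_t\,\Delta_t}{\I\sqrt t}+o(1),
\end{align}
and
\begin{align}
\label{risk}
t\,\Ex_\vartheta\bigl(m^\star_{t,T}-m(\vartheta,t)\bigr)^2\longrightarrow
S(\vartheta)^2=\frac{B^2}{\I\,(1-A^2)}
=\frac{2a^2\sigma^4}{f^2\left[f^2\vartheta^2+\sigma^2(1+a^2)\right]}.
\end{align}
The same is true with $m_t(\vartheta)$ in place of $m(\vartheta,t)$.
\end{theorem}
\begin{proof}
By Lemma \ref{L3} it is enough to study $u_s=m^\star_{s,T}-m_s$. By
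\eqref{compare},
\begin{align*}
u_s=A(\vartheta+h_{s-1})\,u_{s-1}
-f^{-1}\bigl(A(\vartheta+h_{s-1})-A\bigr)\,e_s,\qquad s>\tau.
\end{align*}
The function $A(\cdot)$ is smooth and bounded by $|a|$ on the real line.
Therefore, for all real $h$,
\begin{align*}
|A(\vartheta+h)-A|\le C|h|,\qquad |A(\vartheta+h)-A-\dot Ah|\le Ch^2.
\end{align*}
The first inequality, Proposition \ref{P2} and Lemma \ref{L2} give
$u_s=O((s-\tau+1)^{-1/2})$. With this bound, the second inequality and
\eqref{innov}, the recursion becomes
\begin{align*}
u_s=A\,u_{s-1}+B\,h_{s-1}\zeta_s+O\bigl((s-\tau)^{-1}\bigr).
\end{align*}
We solve it and estimate the contribution of the remainders and of $u_\tau$ by
Lemma \ref{L2}. With $n=t-\tau$,
\begin{align}
\label{solved}
\sqrt t\,u_t=B\sum_{k=0}^{n-1}A^k\,\sqrt t\,h_{t-k-1}\,\zeta_{t-k}
+O(\sqrt t/n).
\end{align}
For large $T$ we have $t\le2n$, so the last term is $o(1)$.

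Consider the three variables
\begin{align*}
\sqrt t\,h_{t-k-1},\qquad \eta_{t-k-1,T},\qquad \frac{\Delta_t}{\I\sqrt t}.
\end{align*}
By Proposition \ref{P2} and \eqref{sums}, they differ by $o(1)$ for each fixed
$k$. Each of them is $O(\sqrt{k+1})$ for $0\le k<n$, since
$t/(n-k)\le2(k+1)$. As $\sum|a|^k\sqrt{k+1}<\infty$, dominated convergence
allows us to replace the first variable in \eqref{solved} by either of the other
two. The second gives \eqref{rep1}. The third gives \eqref{rep2}, because
$B\sum_{k<n}A^k\zeta_{t-k}=\dot m_t+O(\rho^n)$ by \eqref{innov}.

The variable $\eta_{s-1,T}$ is $\FF_{s-1}$-measurable. Hence the terms of the
sum in \eqref{rep1} are orthogonal, and the mean square of this sum is
$B^2\sum_{k<n}A^{2k}\Ex_\vartheta\eta_{t-k-1,T}^2$. By Propositions \ref{P1} and
\ref{P2}, $\Ex_\vartheta\eta_{t-k-1,T}^2\to1/\I$ uniformly for each fixed $k$.
Dominated convergence gives the limit in \eqref{risk}. Its closed form follows
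from \eqref{info} and the equalities $f^2B^2=A^2\dot P^2/P$, $AP=a\sigma^2$ and
$P(1+A^2)=\kappa$.
\end{proof}

\section{Asymptotic efficiency}

The following statement combines Theorems 4 and 5 of \cite{Kut23}.

\begin{theorem}
\label{T2}
Let $\vartheta_0\in\Theta$, $v\in(0,1]$ and $t=[vT]$. For any
$\FF_t$-measurable estimators $\bar m_{t,T}$,
\begin{align}
\label{lower}
\lim_{\nu\to0}\ \liminf_{T\to\infty}\ \sup_{|\vartheta-\vartheta_0|\le\nu}
t\,\Ex_\vartheta\bigl(\bar m_{t,T}-m(\vartheta,t)\bigr)^2\ge S(\vartheta_0)^2.
\end{align}
The adaptive filter is asymptotically efficient:
\begin{align}
\label{eff}
\lim_{\nu\to0}\ \lim_{T\to\infty}\ \sup_{|\vartheta-\vartheta_0|\le\nu}
t\,\Ex_\vartheta\bigl(m^\star_{t,T}-m(\vartheta,t)\bigr)^2=S(\vartheta_0)^2.
\end{align}
\end{theorem}
\begin{proof}
Equality \eqref{eff} holds because the convergence \eqref{risk} is uniform and
$S^2$ is continuous.

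To prove \eqref{lower}, let $\vartheta$ be random with the density
\begin{align*}
p_\nu(\vartheta)=\frac1\nu\cos^2\frac{\pi(\vartheta-\vartheta_0)}{2\nu}
\qquad\text{on}\quad J=[\vartheta_0-\nu,\vartheta_0+\nu]\subset\Theta.
\end{align*}
It vanishes at the ends of $J$, and
$\int_J\dot p_\nu^2/p_\nu\,{\rm d}\vartheta=\pi^2/\nu^2$. Let $\EE$ and
$\|\cdot\|$ be the expectation and the $L^2$-norm under the joint law of
$(\vartheta,X^t)$. Put
\begin{align*}
\tilde m_t=\EE\bigl(m(\vartheta,t)\,|\,X^t\bigr),\qquad
g=\dot m_t(\vartheta)/\I(\vartheta).
\end{align*}
For fixed observations, integration by parts gives
\begin{align*}
\int_Jg\,\Delta_t\,p_\nu L\,{\rm d}\vartheta
=\int_Jg\,p_\nu\dot L\,{\rm d}\vartheta
=-\int_J\bigl(\dot g\,p_\nu+g\,\dot p_\nu\bigr)L\,{\rm d}\vartheta.
\end{align*}
The posterior density is proportional to $p_\nu L$, so this means that
\begin{align*}
\EE\bigl(g\Delta_t\,|\,X^t\bigr)
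=-\EE\bigl(\dot g+g\,\dot p_\nu/p_\nu\,|\,X^t\bigr).
\end{align*}
By \eqref{sup}, $\Ex_\vartheta g^2$ and $\Ex_\vartheta\dot g^2$ are bounded
uniformly in $\vartheta$ and $t$. Hence the norm of the right side is at most
$C(1+1/\nu)$.

Now take the conditional expectation of \eqref{rep2} given $X^t$. The statistic
$m^\star_{t,T}$ is unchanged, and the remainder is small uniformly in
$\vartheta$. Therefore
\begin{align*}
\sqrt t\,\|m^\star_{t,T}-\tilde m_t\|\le\frac{C(1+1/\nu)}{\sqrt t}+o(1)
\longrightarrow0.
\end{align*}
The conditional mean $\tilde m_t$ minimizes the mean square error among all
functions of $X^t$. Together with \eqref{risk} this gives
\begin{align*}
\sup_{\vartheta\in J}t\,\Ex_\vartheta\bigl(\bar m_{t,T}-m(\vartheta,t)\bigr)^2
&\ge t\,\|\bar m_{t,T}-m(\vartheta,t)\|^2
\ge t\,\|\tilde m_t-m(\vartheta,t)\|^2\\
&=t\,\|m^\star_{t,T}-m(\vartheta,t)\|^2+o(1)
\longrightarrow\int_JS(\vartheta)^2p_\nu(\vartheta)\,{\rm d}\vartheta.
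\end{align*}
The last integral tends to $S(\vartheta_0)^2$ as $\nu\to0$.
\end{proof}

\end{document}
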